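\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, total={7in, 10in}]{geometry}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{Comparing paired event times under informative censoring}}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\vspace{0.5cm}

\noindent\textbf{Abstract:} Personalized oncology trials often compare a patient's time to progression under an experimental treatment with the same patient's time under the preceding therapy. The usual nonparametric estimators for this design need independent censoring. If patients with a poor prognosis drop out earlier, they can show an effect where there is none.

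We study the time change that makes either event of a pair equally likely to come first, at every horizon. For continuous event times without ties, it is identified in two models, wherever the order of the two events can be observed. In the first, censoring is independent and the pair has any positive density. In the second, censoring is informative and its mechanism is unspecified, but the time-changed pair is exchangeable given the censoring times. In this model, an uncensored first time also identifies the survival function of the second time, and hence its restricted mean, over the same range.

The estimator removes patients alternately by their second and their first event time, and has no tuning parameter. Shifting its index by a quantile of the range of a simple random walk gives a simultaneous confidence band with guaranteed coverage at every sample size. In the second model, with an uncensored first time and under smoothness and positivity conditions, the estimated survival function and restricted mean are asymptotically normal at rate $\sqrt n$. With finite follow-up and a smooth positive joint density of event and censoring times, they are semiparametrically efficient.

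\vspace{0.5cm}
\hrule

\section{Introduction}

When a treatment is tailored to the individual tumor, a control arm is often unavailable. Von Hoff (1998) therefore suggested using each patient as their own control. The time to progression $T_2$ under the experimental treatment is compared with the time $T_1$ under the previous one, usually through the progression-free survival (PFS) ratio $T_2/T_1$.

Munko et al.\ (2025) showed that several established analyses of this ratio fail even when censoring is independent of $(T_1,T_2)$. They developed asymptotic inference for three effect measures under independent censoring. These are a relative treatment effect, estimated through the competing risks representation of Dobler and M\"ollenhoff (2024), and the difference and the ratio of restricted mean survival times (RMSTs).

Independent censoring, however, sits uneasily with the reason for pairing. The first time is a useful control because patients differ in a prognosis that affects both times. If this prognosis also affects how long they stay in the study, censoring is informative. For a single event time, the survival function is then not identified (Tsiatis, 1975). This paper asks whether the first time can control for censoring as well.

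We show that it can, provided that the two times are exchangeable given the censoring times, up to an unknown monotone change of the time scale. This covers shared frailty models in which censoring depends on the frailty in any way. No copula family, frailty distribution or censoring model is specified, and the censoring time need not be known for patients whose event was observed. To our knowledge, identification in this generality is new.

The starting point is the competing risks representation, in which $\delta T_1$ competes with $T_2$ for a threshold $\delta$ chosen in advance. We replace multiplication by $\delta$ with a monotone function and let the data choose it, so that the two event types stay balanced at all times. The result is a simple recursion. A counting argument bounds its error by the range of a simple random walk, whatever the censoring distribution is.

Section~\ref{sec:model} introduces the estimand and the models and reviews earlier approaches. Section~\ref{sec:inf} contains the results. Theorem~\ref{thm:band} gives finite-sample confidence bands and bounds their width, and Theorem~\ref{thm:ident} gives identification; neither needs smoothness. Under regularity conditions, Theorems~\ref{thm:clt}--\ref{thm:eff} give asymptotic normality, consistent resampling and efficiency. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in the appendix.

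\section{Model and Motivation}\label{sec:model}

Let $(T_{1i},T_{2i},C_{1i},C_{2i})$, $i=1,\dots,n$, be independent and identically distributed. The event times $T_j\in(0,\infty)$ have continuous survival functions $S_j$, and the censoring times satisfy $C_j\in(0,\infty]$. We observe $Y_j=\min\{T_j,C_j\}$ and $\Delta_j=1\{T_j\le C_j\}$ for $j=1,2$. In the PFS ratio design the first time is uncensored, that is, $C_1=\infty$.

A \emph{time change} is an increasing bijection $\psi$ of $[0,\infty)$, extended by $\psi(\infty)=\infty$. We read $\psi(t)$ as the duration under the first treatment that corresponds to the duration $t$ under the second. Thus $V:=\psi^{-1}(T_1)$ is the first time on the scale of the second. We call $\psi$ \emph{balancing} on $[0,\omega)$ if
\begin{equation}\label{eq:bal}
 P(V<T_2,\ V\le t)=P(T_2<V,\ T_2\le t)\qquad\text{for all }t<\omega .
\end{equation}
Equivalently, the relative treatment effect
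\[
 P(\min\{T_2,t\}>\min\{V,t\})+\tfrac12P(\min\{T_2,t\}=\min\{V,t\})
\]
equals $1/2$ at every horizon $t<\omega$. For $V=\delta T_1$, this expression is the estimand $\theta$ of Munko et al.\ (2025) with cutoffs $\tau_2=\delta\tau_1=t$. Hence $t/\psi(t)$ is a time-varying version of the median PFS ratio. If it is at least $\delta$ up to some $\tau_2<\omega$, then $\theta\ge1/2$ for that threshold and cutoff. The existence of a balancing function requires no symmetry.

\begin{lem}\label{lem:exist}
Let $(T_1,T_2)$ have a positive Lebesgue density on $(0,\infty)^2$. Then there are $\omega^*\in(0,\infty]$ and a continuous, strictly increasing $\psi$ on $[0,\omega^*)$, with $\psi(0)=0$ and $t+\psi(t)\to\infty$ as $t\uparrow\omega^*$, such that the following holds. For each $\omega<\omega^*$, every time change that agrees with $\psi$ on $[0,\omega]$ is balancing on $[0,\omega)$.
\end{lem}

Our basic assumption is that censoring does not disturb the balance.

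\begin{assumption}\label{ass:bal}
There are a time change $\psi$ and a horizon $\omega\in(0,\infty]$ such that
\begin{enumerate}
\item[(1)] almost surely, $V\ne T_2$, and neither of them equals $\psi^{-1}(C_1)$ or $C_2$;
\item[(2)] equation \eqref{eq:bal} holds almost surely conditionally on $(C_1,C_2)$.
\end{enumerate}
\end{assumption}

Part (2) implies \eqref{eq:bal}, so $\psi$ describes the distribution of the event times alone. The assumption holds in the following two models.

\paragraph{Model I (independent censoring).} The pair $(T_1,T_2)$ has a positive density and is independent of $(C_1,C_2)$. By Lemma~\ref{lem:exist}, Assumption~\ref{ass:bal} holds for every $\omega<\omega^*$.

\paragraph{Model E (exchangeability given censoring).} For some time change $\psi$, part (1) holds and
\begin{equation}\label{eq:exch}
 (V,T_2,C_1,C_2)\overset{d}{=}(T_2,V,C_1,C_2).
\end{equation}
Then Assumption~\ref{ass:bal} holds with $\omega=\infty$, and $S_2=S_1\circ\psi$.

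\medskip
The main instance of Model E is $T_j=\chi_j(m(U,e_j))$. Here $U$ is a frailty of any dimension, $e_1,e_2$ are i.i.d.\ and independent of $(U,C_1,C_2)$, the positive variable $m(U,e_j)$ is continuously distributed given $U$, and $\chi_1,\chi_2$ are time changes. Then $\psi=\chi_1\circ\chi_2^{-1}$, and the joint distribution of $(U,C_1,C_2)$ is arbitrary. A special case is the proportional hazards frailty model
\begin{equation}\label{eq:ph}
 P(T_1>x,\ T_2>t\mid U,C_1,C_2)=\exp\{-U(\Lambda_1(x)+\Lambda_2(t))\},
\end{equation}
with $U>0$ and unknown time changes $\Lambda_1,\Lambda_2$. It contains the Weibull frailty model reviewed by Munko et al.\ (2025) and all of their simulation settings.

The following lines of work are closest to ours.

\paragraph{Models for the censoring mechanism.} Under dependent censoring, survival functions can be identified from a known copula (Zheng and Klein, 1995), from parametric models (Czado and Van Keilegom, 2023), or from an Archimedean copula together with an excluded covariate (Tedesco, 2026). Ying (2024) uses two sets of proxy variables and bridge equations. Model E uses a symmetry within the pair instead.

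\paragraph{Comparisons within pairs.} Eliminating a frailty by comparing the members of a pair is a classical idea; see Holt and Prentice (1974) for proportional hazards and Honor\'e (1992) for censored linear panel models. Khan et al.\ (2016) allow endogenous censoring in linear panel models and obtain identified sets for the coefficients. Honor\'e (1993) identifies model \eqref{eq:ph} from uncensored pairs. Botosaru et al.\ (2021) identify period-specific monotone transformations but do not treat dependent censoring.

\paragraph{Shift functions.} In Model E, $\psi$ is a quantile--quantile curve. Doksum and Sievers (1976) obtained exact bands for such curves from two independent uncensored samples by shifting order statistics, and our bands have the same form. Lombard (2005) treats uncensored pairs. Lu et al.\ (1994) give asymptotic bands for two independently censored samples.

\paragraph{Changes-in-changes.} Ghanem et al.\ (2024), extending Athey and Imbens (2006), estimate a quantile--quantile curve among respondents and use it to transport the baseline outcomes of nonrespondents. Our use of $S_2=S_1\circ\psi$ follows the same idea. Their assumption is that the two transformed outcomes have equal distributions given the response indicator. Here that indicator is $1\{T_2\le C_2\}$, which favors short second times even under independent censoring. Conditioning on $C_2$ instead would work if $C_2$ were always observed. When it is not, equal conditional distributions are not enough.

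\begin{ex}\label{ex:nonid}
Let $T_1,T_2$ be i.i.d.\ with positive density $f$ and median $c$. Let $C_1=\infty$, and let $C_2$ independently equal $c$ or $\infty$ with probability $1/2$ each. Choose a nonzero continuous $h$ with $|h|\le1$, $h=0$ on $[0,c]$ and $\int hf=0$. For patients with $T_2\le c$, redraw $C_2$ so that it equals $\infty$ with probability $(1+h(T_1))/2$. No observation changes.

Given $C_2=\infty$, the densities of $T_1$ and $T_2$ are now $(1+h/2)f$ and $f$. Their quantile--quantile curve $\tilde\psi$ is the identity on $[0,c]$ but not beyond. Given $C_2=c$, both times have density $f$ on $[0,c]$. The unobserved values $T_2>c$ can therefore be moved so that $T_2$ has the distribution of $\tilde\psi^{-1}(T_1)$ in this group too. So $\tilde\psi^{-1}(T_1)$ and $T_2$ have equal distributions given $C_2$, and the observed data are unchanged. Yet the survival function of $T_2$ has changed from $S_1$ to $S_1\circ\tilde\psi$. \hfill\qed
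\end{ex}

\section{Statistical Inference}\label{sec:inf}

\subsection{The alternating estimator}

Put $t_0=x_0=0$. For $k=1,2,\dots$, with $\min\emptyset=\infty$, define
\begin{equation}\label{eq:rec}
\begin{split}
 t_k&:=\min\{Y_{2i}:\ \Delta_{2i}=1,\ Y_{2i}>t_{k-1},\ Y_{1i}>x_{k-1}\},\\
 x_k&:=\min\{Y_{1i}:\ \Delta_{1i}=1,\ Y_{1i}>x_{k-1},\ Y_{2i}>t_k\}.
\end{split}
\end{equation}
Set $x_k=0$ for $k<0$ and $k(t):=\max\{k:t_k\le t\}$. The \emph{alternating estimator} and its band of order $r\in\mathbb N$ are
\[
 \widehat\psi(t):=x_{k(t)},\qquad \underline\psi{}_r(t):=x_{k(t)-r},\qquad \overline\psi_r(t):=x_{k(t)+r}.
\]
For $C_1=\infty$ the recursion can be carried out by hand. List all patients and go through the second times in increasing order, crossing out each patient when their time is reached. Whenever a patient still on the list has an event, also cross out the remaining patient with the shortest first time. That first time is the new value of $\widehat\psi$.

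The analysis uses the competing risks data that belong to the true, unknown $\psi$. With $\check C:=\min\{\psi^{-1}(C_1),C_2\}$, let
\[
 Z:=\min\{V,T_2,\check C\},\qquad
 \varepsilon:=1\{Z=V\}-1\{Z=T_2\},\qquad
 H(t):=P(Z\le t,\ Z<\omega,\ \varepsilon\neq0).
\]
For $t<\omega$, $H(t)$ is the probability that the order of the two events has been observed by time $t$. Let $R_n$ be the range, maximum minus minimum, of a simple symmetric random walk with $n$ steps, including its starting point.

\begin{theorem}\label{thm:band}
Under Assumption~\ref{ass:bal}, the following hold for all $n,r\in\mathbb N$.
\begin{enumerate}
\item[(a)] The band has coverage
\[
 P\big(\underline\psi{}_r(t)\le\psi(t)<\overline\psi_r(t)\text{ for all }t<\omega\big)\ \ge\ P(R_n<r)\ \ge\ 1-4e^{-r^2/(2n)} .
\]
\item[(b)] For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
 \sup_{t<\omega}\Big\{H\big(\psi^{-1}(\overline\psi_r(t))\big)-H\big(\psi^{-1}(\underline\psi{}_r(t))\big)\Big\}\le\frac{8r+3}{n}+6\sqrt{\frac{2\log(10/\beta)}{n}} .
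\]
\end{enumerate}
\end{theorem}

For level $1-\alpha$, we take the smallest $r$ with $P(R_n\ge r)\le\alpha$. It depends only on $n$ and $\alpha$. For $\alpha=0.05$, the limit distribution of Feller (1951) gives $r\approx2.50\sqrt n$. By part (b), the width is then of order $n^{-1/2}$ on the scale of $H$, uniformly over all distributions that satisfy Assumption~\ref{ass:bal}.

In Model E with $C_1=\infty$, let $\widehat S_1$ be the empirical survival function of the first times, and define
\[
 \widehat S_2:=\widehat S_1\circ\widehat\psi .
\]
A quantity is called \emph{identified} in a model if it takes the same value for all members of the model that generate the given distribution of the observations.

\begin{theorem}\label{thm:ident}
In (a) and (b), let $0<t<\omega$ satisfy $H(s)<H(t)<H(s')$ whenever $s<t<s'$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:bal}, $\psi(t)$ is identified, and $\widehat\psi(t)\to\psi(t)$ almost surely.
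\item[(b)] In Model E with $C_1=\infty$, $S_2(t)$ is identified, and $\widehat S_2(t)\to S_2(t)$ almost surely.
\item[(c)] In model \eqref{eq:ph} with $C_1=\infty$ and $P(C_2>\tau_2)>0$, the distribution of $(T_1,\min\{T_2,\tau_2\})$ is identified. So is the relative treatment effect $\theta$, for every $\delta$ and $\tau_1$.
\end{enumerate}
\end{theorem}

Part (a) allows both times to be informatively censored. Applied without censoring, it also shows that the function in Lemma~\ref{lem:exist} is unique. Part (c) is a counterpart of the result of Honor\'e (1993) for frailty-dependent censoring.

\begin{remark}
If $\psi(t)=t/\delta$ in Model E, then $\delta$ is a median of the untruncated PFS ratio. The values of $\delta$ whose line lies in the band form a finite-sample confidence set for it.
\end{remark}

\subsection{Survival function and restricted mean survival times}\label{sec:rmst}

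From now on we work in Model E with $C_1=\infty$. Fix $\tau\in(0,\infty)$ and let $\mu_j:=\int_0^\tau S_j(t)\dd t$ and $\widehat\mu_j:=\int_0^\tau\widehat S_j(t)\dd t$.

Finite-sample inference follows from Theorem~\ref{thm:band}(a) and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality (Massart, 1990). Let $c_n:=\sqrt{\log(2/\beta)/(2n)}$ and choose $r$ for level $1-\alpha$. With probability at least $1-\alpha-\beta$, for all $t\ge0$,
\[
 |\widehat S_1(t)-S_1(t)|\le c_n\quad\text{and}\quad
 \widehat S_1(\overline\psi_r(t))-c_n\le S_2(t)\le\widehat S_1(\underline\psi{}_r(t))+c_n .
\]
Integration gives confidence intervals for $\mu_2-\mu_1$ and $\mu_2/\mu_1$. They are conservative. To obtain asymptotically exact intervals, we need some regularity.

\begin{assumption}\label{ass:reg}
Model E holds with $C_1=\infty$, and for some $\tau'>\tau$,
\begin{enumerate}
\item[(1)] $T_2$ has a positive continuous density $f$ on $(0,\tau')$;
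\item[(2)] $\pi(v,t):=P(Y_2>t\mid V=v)$ has a continuous version on $(0,\tau')^2$, and $\pi(t):=\pi(t,t)\ge\pi_0>0$ on $(0,\tau')$;
\item[(3)] the measure $B\mapsto\E[(1+\Delta_2)1\{(V,Y_2)\in B\}]$ has a continuous density $b(v,t)$ on $(0,\tau')^2$.
\end{enumerate}
\end{assumption}

The densities may be unbounded at the origin, and $\psi$ need not be differentiable. Put $a(t):=f(t)\pi(t)$ and $\rho(t):=b(t,t)/a(t)$. Define $\IF_0:=0$ and, for $0<t\le\tau$,
\begin{equation}\label{eq:if}
 \IF_t:=1\{V>t\}-S_2(t)+\frac{\varepsilon\,1\{Z\le t\}}{\pi(t)}\exp\Big(-\int_Z^t\rho(u)\dd u\Big).
\end{equation}
The last term is the cost of estimating $\psi$. Its exponential factor shows that the recursion forgets earlier errors at rate $\rho$.

\begin{theorem}\label{thm:clt}
Under Assumption~\ref{ass:reg}, as $n\to\infty$,
\[
 \sup_{t\le\tau}\Big|\sqrt n\big(\widehat S_2(t)-S_2(t)\big)-\frac1{\sqrt n}\sum_{i=1}^n\IF_{t,i}\Big|\xrightarrow{P}0,
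\]
and $\sqrt n(\widehat S_2-S_2)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance $\E[\IF_s\IF_t]$.
\end{theorem}

Let $\kappa$ be one of $S_2(t)$ with $t\le\tau$, $\mu_2-\mu_1$ and $\log(\mu_2/\mu_1)$, and let $\widehat\kappa$ be its plug-in estimator. Write $J_1:=\min\{T_1,\tau\}-\mu_1$ and $J_2:=\int_0^\tau\IF_t\dd t$. By Theorem~\ref{thm:clt} and the delta method, $\widehat\kappa$ is asymptotically linear with influence function $\IF_t$, $J_2-J_1$ or $J_2/\mu_2-J_1/\mu_1$, respectively. Denote the variance of this function by $\sigma_\kappa^2$.

The variance involves densities. Half-sampling, as in Wu (1990), avoids estimating them. Let $\widehat\kappa^*$ be the estimator computed from $\lfloor n/2\rfloor$ patients drawn without replacement, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:half}
Under Assumption~\ref{ass:reg} and $\sigma_\kappa^2>0$, as $n\to\infty$,
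\[
 \sup_{x\in\mathbb R}\big|P\big(\sqrt n(\widehat\kappa^*-\widehat\kappa)\le x\mid\text{data}\big)-\Phi(x/\sigma_\kappa)\big|\xrightarrow{P}0 .
\]
\end{theorem}

Let $z^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\sqrt n(\widehat\kappa^*-\widehat\kappa)$. Then $1\{\sqrt n(\widehat\kappa-\kappa_0)>z^*_{1-\alpha}\}$ is a consistent test of $H_0:\kappa\le\kappa_0$ with asymptotic level $\alpha$.

The recursion uses at most one event per patient, so one might expect it to lose information. In general it cannot be improved within Model E.

\begin{assumption}\label{ass:eff}
The function $a$ is continuously differentiable on $(0,\tau')$. The vector $(V,T_2,C_2)$ has a positive density $p(v,t,c)$ on $(0,\infty)^3$ that is continuously differentiable in $v$. For every compact $K\subset(0,\infty)$, the function $(\partial_vp)^2/p$ is integrable over $K\times(0,\infty)^2$.
\end{assumption}

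\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{ass:reg} and~\ref{ass:eff} hold. Suppose follow-up ends at $\tau_e\in(\tau,\tau')$, so that $T_2$ is censored by $\min\{C_2,\tau_e\}$, and let $P$ be the distribution of an observation. Then Model E, with $\psi$ and the censoring mechanism unknown, has a linear tangent set that is dense in the space $L_0^2(P)$ of centered square-integrable functions. Relative to this set, $\widehat\kappa$ is regular and asymptotically efficient. In particular, no estimator of $\kappa$ that is regular in Model E has asymptotic variance below $\sigma_\kappa^2$.
\end{theorem}

Regularity and efficiency are meant in the sense of van der Vaart (1998, Section 25.3). In the terminology of Chen and Santos (2018), Model E is locally just identified at $P$.

\section{Analytical examples}\label{sec:ex}

The first example shows the bias that is removed, and the second shows the cost in variance.

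\begin{ex}
Let $U$ be standard exponential. Given $U$, let $T_1,T_2,C_2$ be independent and exponential with rate $U$. There is no treatment effect, and $S_1(t)=S_2(t)=(1+t)^{-1}$. We have $P(Y_2>t)=(1+2t)^{-1}$, and half of the hazard of $Y_2$ is due to events. The Kaplan--Meier estimator of $S_2(t)$ therefore converges to $(1+2t)^{-1/2}$. For $\tau=3$, the RMST ratio based on it converges to
\[
 (\sqrt7-1)/\log4\approx1.19 .
\]
Assumptions~\ref{ass:reg} and~\ref{ass:eff} hold for every finite $\tau'$, with $a(t)=(1+3t)^{-2}$ and $\rho(t)=6/(1+3t)$. So $\widehat\mu_2/\widehat\mu_1$ converges to the true value $1$ at rate $\sqrt n$. \hfill\qed
\end{ex}

\begin{ex}
Let $V,T_2,C_2$ be independent with smooth positive densities, and let $S$, $S$ and $G$ be their survival functions. Then $\pi=SG$ and $\rho=-(\log S^2G)'$, so the last term of \eqref{eq:if} is $\varepsilon1\{Z\le t\}S(t)/(S(Z)^2G(Z))$. Its covariance with $1\{V>t\}$ is $-S(t)(1-S(t))$, and
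\[
 \E[\IF_t^2]=2S(t)^2\int_0^t\frac{f(u)}{S(u)^3G(u)}\dd u-S(t)(1-S(t)).
\]
The Kaplan--Meier estimator is consistent here and has asymptotic variance $S(t)^2\int_0^t f/(S^2G)$. The ratio of the two variances tends to $1$ as $t\downarrow0$. As censoring vanishes it tends to $1/S(t)$, which is $2$ at the median. \hfill\qed
\end{ex}

\section{Discussion}\label{sec:disc}

A patient's first event time can replace the assumption of independent censoring, if the two times are exchangeable given censoring after a time change. One recursion then yields identification, finite-sample bands and, in regular cases, efficient estimation. If exchangeability fails but Model I holds, the same band remains valid for the balancing time change. The estimator $\widehat S_2$, in contrast, relies on Model E.

Model E is a substantive assumption. It requires one time change for all patients, so it generally excludes a mixture of responders and nonresponders. It allows dropout driven by a prognosis common to both periods. It generally does not cover dropout triggered by an imminent second progression, or follow-up that is shortened by the realized value of $T_1$. We have identified $\theta$ for a general threshold only in the submodel \eqref{eq:ph}.

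The results do not cover tied event times, and we have not studied small-sample power by simulation. Extensions to ties and covariates, and a sensitivity analysis for bounded departures from balance, are natural next steps.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Botosaru, I., Muris, C. and Pendakur, K. (2021). Identification of time-varying transformation models with fixed effects, with an application to unobserved heterogeneity in resource shares. arXiv:2008.05507.

Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.

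Dobler, D. and M\"ollenhoff, K. (2024). A nonparametric relative treatment effect for direct comparisons of censored paired survival outcomes. \emph{Statistics in Medicine} 43; arXiv:2210.05647.

Doksum, K. A. and Sievers, G. L. (1976). Plotting with confidence: graphical comparisons of two populations. \emph{Biometrika} 63, 421--434.

Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. \emph{Annals of Mathematical Statistics} 22, 427--432.

Ghanem, D., Hirshleifer, S., K\'edagni, D. and Ortiz-Becerra, K. (2024). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 361--374.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika} 61, 17--30.

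Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.

Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.

Khan, S., Ponomareva, M. and Tamer, E. (2016). Identification of panel data models with endogenous censoring. \emph{Journal of Econometrics} 194, 57--75.

Lombard, F. (2005). Nonparametric confidence bands for a quantile comparison function. \emph{Technometrics} 47, 364--371.

Lu, H. H. S., Wells, M. T. and Tiwari, R. C. (1994). Inference for shift functions in the two-sample problem with right-censored data: with applications. \emph{Journal of the American Statistical Association} 89, 1017--1026.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

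Munko, M., Mack, S., Ditzhaus, M., Fr\"ohling, S., Dobler, D. and Edelmann, D. (2025). Effect measures for comparing paired event times. arXiv:2512.18860.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Von Hoff, D. D. (1998). There are no bad anticancer agents, only bad clinical trial designs. \emph{Clinical Cancer Research} 4, 1079--1086.

Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. \emph{Annals of Statistics} 18, 1438--1452.

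Ying, A. (2024). Proximal survival analysis to handle dependent right censoring. \emph{Journal of the Royal Statistical Society, Series B} 86, 1414--1434.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.

\endgroup

\appendix
\section{Proofs}

\begin{remark}
The recursion \eqref{eq:rec} commutes with time changes of the first coordinate, and $\widehat S_2$ is invariant under them. In the proofs of Theorems~\ref{thm:band}, \ref{thm:clt} and~\ref{thm:eff}, we therefore apply the true $\psi^{-1}$ to $T_1$ and $C_1$ and assume $\psi=\id$. By continuity and Assumption~\ref{ass:bal}(1), almost surely no event time in the sample equals another event time or a censoring time. We argue on this event. A patient \emph{supplies} $t_k$ or $x_k$ if they attain the corresponding minimum in \eqref{eq:rec}.
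\end{remark}

\subsection{Proof of Lemma~\ref{lem:exist}}

A \emph{path} is a pair $\gamma=(\gamma_1,\gamma_2)$ of nonnegative, nondecreasing functions on $[0,\infty)$ with $\gamma_1(u)+\gamma_2(u)=u$. Both components are $1$-Lipschitz. Let $u_j:=\inf\{u:\gamma_j(u)\ge T_j\}$ and
\[
 D_\gamma(u):=\E\big[1\{u_1<u_2,\ u_1\le u\}-1\{u_2<u_1,\ u_2\le u\}\big].
\]
Almost surely, $(T_1,T_2)$ lies neither on the path nor on an axis-parallel line through $\gamma(u)$. Then exactly one of three cases occurs: $\gamma([0,u])$ meets $\{(x,t):x>T_1,t<T_2\}$; it meets $\{(x,t):x<T_1,t>T_2\}$; or $\gamma_1(u)<T_1$ and $\gamma_2(u)<T_2$. The integrand is $1$, $-1$ or $0$, respectively. Each case persists under small uniform perturbations of the path. By dominated convergence, $D_\gamma(u)$ is continuous under locally uniform convergence of $\gamma$.

For $m\in\mathbb N$, build a path as follows. On $[k/m,(k+1)/m]$, increase only the first component if $D_\gamma(k/m)\le0$, and only the second otherwise. The first kind of move raises $D_\gamma$ and the second lowers it, each by at most $w_m:=\max_j\sup_x(S_j(x)-S_j(x+1/m))$. Hence $|D_\gamma|\le w_m$, and $w_m\to0$. The Arzel\`a--Ascoli theorem yields a limit path with $D_\gamma\equiv0$.

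If $\gamma_2$ were constant on $[u,u']$ with $u<u'$, then
\[
 D_\gamma(u')-D_\gamma(u)=P(\gamma_1(u)<T_1\le\gamma_1(u'),\ T_2>\gamma_2(u))>0 .
\]
So $\gamma_2$ is strictly increasing, and likewise $\gamma_1$. Take $\omega^*=\sup\gamma_2$ and $\psi=\gamma_1\circ\gamma_2^{-1}$. Then $D_\gamma\equiv0$ is \eqref{eq:bal}. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:band}}

Note that $\varepsilon=1$ means $\Delta_1=1$ and $Y_1<Y_2$, whereas $\varepsilon=-1$ means $\Delta_2=1$ and $Y_2<Y_1$. Let $N_\pm(s,t]$ be the number of patients with $\varepsilon_i=\pm1$ and $Z_i\in(s,t]$. Define
\[
 D(t):=\sum_{i=1}^n\varepsilon_i1\{Z_i\le t\},\qquad R:=\sup_{s,t<\omega}|D(t)-D(s)|,\qquad l(t):=\max\{k:x_k\le t\}.
\]
The next two lemmas are deterministic.

\begin{lem}\label{lem:comp}
For all $t<\omega$, we have $-R\le k(t)-l(t)\le R+1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Write $k=k(t)$ and $l=l(t)$.

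Suppose $k>l$, so that $t_k\le t<x_k$. Let $j$ be the largest index in $\{1,\dots,k\}$ with $x_{j-1}<t_j$; the index $1$ qualifies. Then $j-1\le l$. For $j<m\le k$, the patient who supplies $t_m$ has $Y_1>x_{m-1}\ge t_m=Y_2$, and hence $\varepsilon=-1$. Therefore
\[
 N_-(t_j,t]\ge k-j .
\]
Now take a patient with $\varepsilon=1$ and $Z=Y_1\in(t_j,t]$. There is an $m\in\{j,\dots,k\}$ with $x_{m-1}<Z\le x_m$. We have $t_m<Z$: this is clear for $m=j$, and otherwise $t_m\le x_{m-1}<Z$. Since $Y_2>Z>t_m$, the patient is a candidate in the definition of $x_m$. So $x_m=Z\le t$ and $m\le l$. Therefore
\[
 N_+(t_j,t]\le l-j+1 .
\]
Subtracting gives $k-l-1\le D(t_j)-D(t)\le R$.

Suppose $l>k$, so that $x_l\le t<t_l$. Let $j$ be the largest index in $\{0,\dots,l\}$ with $t_j\le x_j$. Then $j\le k$. For $j<m\le l$, the patient who supplies $x_m$ has $Y_2>t_m>x_m=Y_1$. Therefore $N_+(x_j,t]\ge l-j$. Take a patient with $\varepsilon=-1$ and $Z=Y_2\in(x_j,t]$. There is an $m\in\{j+1,\dots,l\}$ with $t_{m-1}<Z\le t_m$. We have $x_{m-1}<Z$: this is clear for $m-1=j$, and otherwise $x_{m-1}<t_{m-1}<Z$. Since $Y_1>Z$, the patient is a candidate for $t_m$. So $t_m=Z\le t$ and $m\le k$. Therefore $N_-(x_j,t]\le k-j$, and $l-k\le D(t)-D(x_j)\le R$.
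\end{proof}

Call a patient \emph{labeled} if $\varepsilon_i\ne0$ and $Z_i<\omega$. Let $\varepsilon_{(1)},\dots,\varepsilon_{(N)}$ be the labels of these patients in increasing order of $Z_i$. Then $R$ is the range of their partial sums. Let $R'$ be the range of the partial sums of the products $\varepsilon_{(i)}\varepsilon_{(i+1)}$.

\begin{lem}\label{lem:width}
For all $t<\omega$ and $r\in\mathbb N$, at most $8r+4R+R'+3$ labeled patients have $Z_i\in(\underline\psi{}_r(t),\overline\psi_r(t)]$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Put $u_j:=\max\{t_j,x_j\}$. Suppose a label $-1$ occurs at time $z$ and a label $+1$ at time $z'>z$. Let $j$ be the last index with $u_j<z$. The first patient is a candidate for $t_{j+1}$, so $t_{j+1}\le z$. The second is then a candidate for $x_{j+1}$, so $x_{j+1}\le z'$. Hence $u_{j+1}\in[z,z']$.

Let $L:=\underline\psi{}_r(t)$ and $I:=(L,\overline\psi_r(t)]\cap(0,\omega)$. We may assume $L<\omega$. If $u_j\in I$, then $x_j$ is finite and at most $x_{k(t)+r}$, so $j\le k(t)+r$. Moreover, by Lemma~\ref{lem:comp},
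\[
 j>\min\{k(L),l(L)\}\ge l(L)-R\ge k(t)-r-R .
\]
So $I$ contains at most $2r+R$ of the $u_j$. Distinct pairs of adjacent labels $(-1,+1)$ span disjoint time intervals. Hence $I$ contains at most $2r+R$ such pairs.

If $I$ contains $w\ge1$ labels, the number of sign changes among them is $\sum(1-\varepsilon_{(i)}\varepsilon_{(i+1)})/2\ge(w-1-R')/2$. The two directions of change alternate, so there are at least $(w-3-R')/4$ adjacent pairs $(-1,+1)$. Comparing the two counts proves the lemma.
\end{proof}

We now use Assumption~\ref{ass:bal}(2). Given $(C_1,C_2)$, the two sides of \eqref{eq:bal} define measures on $[0,\omega)$ that agree almost surely. Evaluating them on $B\cap[0,\check C)$ and taking expectations gives
\[
 P(Z\in B,\varepsilon=1)=P(Z\in B,\varepsilon=-1)\qquad\text{for all Borel sets }B\subset[0,\omega).
\]
Thus, given the set of labeled patients and their times, the labels are independent symmetric signs. So are the products $\varepsilon_{(i)}\varepsilon_{(i+1)}$. As $N\le n$, both $R$ and $R'$ are stochastically at most $R_n$.

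For a simple random walk $(M_j)$ started at zero, the chain $M_j-\min_{i\le j}M_i$ has the same transition probabilities and starting point as $|M_j+\frac12|-\frac12$, which is at most $|M_j|$. The range is the larger of the maximum of this chain and the maximum of its counterpart for $-M$. By Hoeffding's maximal inequality,
\begin{equation}\label{eq:tail}
 P(R_n\ge x)\le2P\big(\max_{j\le n}|M_j|\ge x\big)\le4e^{-x^2/(2n)},\qquad x>0 .
\end{equation}

\emph{Part (a).} By definition, $x_{l(t)}\le t<x_{l(t)+1}$. If $R\le r-1$, Lemma~\ref{lem:comp} gives $k(t)-r\le l(t)$ and $l(t)+1\le k(t)+r$ for all $t<\omega$. So the band covers $\psi$.

\emph{Part (b).} Let $H_n$ be the empirical version of $H$. By Lemma~\ref{lem:width}, the supremum in (b) is at most
\begin{equation}\label{eq:path}
 (8r+4R+R'+3)/n+2\|H_n-H\|_\infty .
\end{equation}
Put $\lambda:=\sqrt{2\log(10/\beta)/n}$. By \eqref{eq:tail}, each of $R$ and $R'$ exceeds $n\lambda$ with probability at most $0.4\beta$. By the DKW inequality, $P(2\|H_n-H\|_\infty>\lambda)\le2e^{-n\lambda^2/2}=0.2\beta$. \hfill\qed

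\subsection{Proof of Theorem~\ref{thm:ident}}

(a) Apply Theorem~\ref{thm:band} with $r=\lceil n^{2/3}\rceil$ and $\beta=n^{-2}$. By the Borel--Cantelli lemma, almost surely the band eventually covers $\psi(t)$, and its width on the scale of $H$ tends to zero. By the condition on $H$, both limits of the band converge to $\psi(t)$. So does $\widehat\psi(t)$, which lies between them.

Suppose another distribution satisfies Assumption~\ref{ass:bal} with a time change $\tilde\psi$ and a horizon greater than $t$, and generates the same distribution of the observations. The band is a function of the observations. By Theorem~\ref{thm:band}(a), it eventually covers $\tilde\psi(t)$ too. Hence $\tilde\psi(t)=\psi(t)$.

(b) We have $S_2(t)=S_1(\psi(t))$, and $T_1$ is observed. The claim follows from (a), the continuity of $S_1$ and the Glivenko--Cantelli theorem.

(c) Fix $x\ge0$ and condition on the observable event $\{T_1>x\}$. Then $(T_1-x,T_2)$ again satisfies \eqref{eq:ph}, with $\Lambda_1(x+\cdot)-\Lambda_1(x)$ in place of $\Lambda_1$. The new distribution of $(U,C_2)$ is equivalent to the old one. Given $(U,C_2)$, the minimum of the two time-changed event times has full support, so the condition on $H$ holds at every $t\in(0,\tau_2]$. By (b), $P(T_2>t\mid T_1>x)$ is identified for all $x\ge0$ and $t\le\tau_2$. Together with $S_1$, these probabilities determine the distribution of $(T_1,\min\{T_2,\tau_2\})$. \hfill\qed

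\subsection{Proof of Theorem~\ref{thm:clt}}

Write $Y=Y_2$, $\Delta=\Delta_2$, $F=1-S_2$, $g=\widehat\psi$, and
\[
 d_n(t):=\sqrt n\,(g(t)-t),\qquad \zeta_n(t):=\sqrt n\,(F(g(t))-F(t)),\qquad W_n:=D/\sqrt n .
\]
Here $H$ refers to $\omega=\infty$. It is continuous, and its density on $(0,\tau')$ is $2a\ge2\pi_0f$. By Donsker's theorem, $W_n$ converges weakly to a continuous Gaussian process.

\paragraph{Step 1: rates.} The bound \eqref{eq:path} holds pathwise, so we may take $r=R+1$. Both $t$ and $g(t)$ then lie in the band. In Model E we can use any horizon $\omega$, which replaces $H$ by $H(\min\{\cdot,\omega\})$. Doob's inequality bounds $\E R$ and $\E R'$ by $4\E\sqrt N\le4\sqrt{nH(\omega)}$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1), with envelope $1\{Z<\omega,\varepsilon\ne0\}$, bounds the expected last term of \eqref{eq:path} by a multiple of $\sqrt{H(\omega)/n}$. Thus, for a universal constant $c_0$,
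\begin{equation}\label{eq:rate}
 \E\sup_{t<\omega}\big|H(\min\{g(t),\omega\})-H(t)\big|\le c_0\sqrt{H(\omega)/n}+11/n .
\end{equation}
Taking $\omega=\infty$ shows that $P(g(\tau)<\tau')\to1$, that $\sup_{[0,\tau]}|\zeta_n|=O_P(1)$, and that $\sup_{[s,\tau]}|d_n|=O_P(1)$ for every $s>0$. Next take $\omega=2s$ for small $s$, and use $P(g(s)<2s)\to1$ and $\E\sup_{[0,s]}|W_n|\le2\sqrt{H(s)}$. This gives, for every $x>0$,
\begin{equation}\label{eq:small}
 \lim_{s\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{[0,s]}|\zeta_n|+2\sup_{[0,s]}|W_n|>x\Big)=0 .
\end{equation}

\paragraph{Step 2: an exact identity.} For a nondecreasing function $\phi$, put
\begin{equation}\label{eq:xi}
 \xi(\phi,t):=1\{Y>t,\ V\le\phi(t)\}+1\{Y\le t\}\big[(1+\Delta)1\{V\le\phi(Y-)\}-\Delta\big].
\end{equation}
Then $\xi(\id,t)=\varepsilon1\{Z\le t\}$. Suppose $g(t)<\infty$.

We have $\xi_i(g,t)=1$ exactly when $V_i\le x_m$ and $Y_i>t_m$ for some $m\le k(t)$. Taking the smallest such $m$ shows that this happens exactly when patient $i$ supplies one of $x_1,\dots,x_{k(t)}$. We have $\xi_i(g,t)=-1$ exactly when $\Delta_i=1$, $Y_i\le t$ and $V_i>x_{m-1}$, where $t_{m-1}<Y_i\le t_m$. This happens exactly when patient $i$ supplies one of $t_1,\dots,t_{k(t)}$. Hence $\sum_i\xi_i(g,t)=0$. Subtracting $\sum_i\xi_i(\id,t)=D(t)$ yields
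\begin{equation}\label{eq:volt}
 A_n(t)+K_n(t)=-W_n(t),
\end{equation}
where
\begin{align*}
 A_n(t)&:=n^{-1/2}\sum_{i}1\{Y_i>t\}\big(1\{V_i\le g(t)\}-1\{V_i\le t\}\big),\\
 K_n(t)&:=n^{-1/2}\sum_{i}1\{Y_i\le t\}(1+\Delta_i)\big(1\{V_i\le g(Y_i-)\}-1\{V_i\le Y_i\}\big).
\end{align*}

\paragraph{Step 3: linearization.} Fix $s\in(0,\tau)$ and put $y_n:=a\,d_n$. All remainders in this step are uniform on $[s,\tau]$. The indicators $1\{V\le v,Y>t\}$ form a Donsker class. By asymptotic equicontinuity, Step 1 and Assumption~\ref{ass:reg}(1)--(2),
\begin{equation}\label{eq:An}
 A_n(t)=\sqrt n\int_t^{g(t)}f(v)\pi(v,t)\dd v+o_P(1)=y_n(t)+o_P(1).
\end{equation}

The term $K_n$ depends on the whole path of $g$, and we treat it by bracketing. For $c\in\mathbb R$ and $s\le u<u'\le\tau$, let
\[
 B_n(c;u,u'):=n^{-1/2}\sum_i1\{u<Y_i\le u'\}(1+\Delta_i)\big(1\{V_i\le Y_i+c/\sqrt n\}-1\{V_i\le Y_i\}\big).
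\]
By Assumption~\ref{ass:reg}(3), its mean tends to $c\int_u^{u'}b(y,y)\dd y$ and its variance is $O(n^{-1/2})$. So it converges in probability to this limit. As $B_n$ is monotone in $c$, the convergence is uniform over bounded sets of $c$. If $c\le d_n\le c'$ on $[u,u']$, then
\begin{equation}\label{eq:sand}
 B_n(c;u,u')\le K_n(u')-K_n(u)\le B_n(c';u,u').
\end{equation}
If $|d_n|\le M$ on $[u,u']$, the total variation of $K_n$ over this interval is at most $B_n(M;u,u')-B_n(-M;u,u')$.

Take a finite partition of $[s,\tau]$ with mesh $\eta$, and let $\bar b:=\max_{[s,\tau]}b(y,y)$. On the event $\sup_{[s,\tau]}|d_n|\le M$, the oscillation of $K_n$ on each cell is at most $2M\bar b\eta+o_P(1)$. By Step 1, $K_n$ is therefore asymptotically equicontinuous on $[s,\tau]$. By \eqref{eq:volt} and \eqref{eq:An}, so is $y_n$. So is $d_n$, because $a$ is continuous and positive.

Now apply \eqref{eq:sand} on each cell, with $c$ and $c'$ the infimum and supremum of $d_n$ there. Sum over the cells, and let $n\to\infty$ and then $\eta\to0$. We obtain
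\[
 K_n(t)-K_n(s)=\int_s^tb(u,u)d_n(u)\dd u+o_P(1)=\int_s^t\rho(u)y_n(u)\dd u+o_P(1).
\]
Together with \eqref{eq:volt} and \eqref{eq:An}, this gives
\[
 y_n(t)+\int_s^t\rho\,y_n=y_n(s)-\big(W_n(t)-W_n(s)\big)+o_P(1).
\]
For bounded $q$, the equation $y(t)+\int_s^t\rho y=q(t)$ has the unique bounded solution $y(t)=q(t)-\int_s^t\rho(u)e^{-\int_u^t\rho}q(u)\dd u$, and $\|y\|_\infty\le2\|q\|_\infty$. Integration by parts yields
\begin{equation}\label{eq:sol}
 y_n(t)=y_n(s)e^{-\int_s^t\rho}-\int_{(s,t]}e^{-\int_u^t\rho}\dd W_n(u)+o_P(1).
\end{equation}

\paragraph{Step 4: conclusion.} Put $I_n(t):=\int_{(0,t]}e^{-\int_u^t\rho}\dd W_n(u)$. The integrand is monotone in $u$ with values in $[0,1]$. So the part of the integral over $(0,\min\{s,t\}]$ is at most $2\sup_{[0,s]}|W_n|$ in absolute value. On $[s,\tau]$ we have $y_n=\pi\zeta_n+o_P(1)$. By \eqref{eq:sol},
\[
 \sup_{0<t\le\tau}\Big|\zeta_n(t)+\frac{I_n(t)}{\pi(t)}\Big|\le\frac1{\pi_0}\Big(\sup_{[0,s]}|\zeta_n|+2\sup_{[0,s]}|W_n|\Big)+o_P(1).
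\]
The left side does not depend on $s$, so it is $o_P(1)$ by \eqref{eq:small}. Since $\psi=\id$, we have $S_1=S_2$. Asymptotic equicontinuity of the empirical process now gives, uniformly in $t\le\tau$,
\[
 \sqrt n(\widehat S_2(t)-S_2(t))=\sqrt n(\widehat S_1-S_1)(g(t))-\zeta_n(t)=\sqrt n(\widehat S_1-S_1)(t)+\frac{I_n(t)}{\pi(t)}+o_P(1).
\]
This is the stated expansion. The functions $z\mapsto1\{z\le t\}e^{-\int_z^t\rho}/\pi(t)$ are uniformly bounded and have total variation at most $2/\pi_0$. Hence $\{\IF_t:t\le\tau\}$ is a Donsker class, and weak convergence follows. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:half}}

Let $m=\lfloor n/2\rfloor$, let $\mathcal S$ be the selected index set, and let $J$ be the influence function of $\widehat\kappa$, which is bounded. Unconditionally, the selected patients are an i.i.d.\ sample of size $m$. Asymptotic linearity for both samples gives
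\[
 \sqrt n(\widehat\kappa^*-\widehat\kappa)=\sqrt n\Big(\frac1m\sum_{i\in\mathcal S}J^{(i)}-\frac1n\sum_{i=1}^nJ^{(i)}\Big)+o_P(1),
\]
where $J^{(i)}$ is the value of $J$ for patient $i$. By Markov's inequality, the remainder is also conditionally negligible, in probability. Given the data, the leading term is a centered mean under sampling without replacement. Its variance is $(n/m-1)$ times the sample variance of the $J^{(i)}$, which tends to $\sigma_\kappa^2$ almost surely. Boundedness implies the Lindeberg condition of H\'ajek's (1960) central limit theorem for such means. P\'olya's theorem gives uniformity in $x$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Let $O$ be an observation under the censoring time $\min\{C_2,\tau_e\}$, and let $(Z,\varepsilon)$ now refer to this censoring time. The additional censoring changes neither $\widehat S_2(t)$ nor $\IF_t$ for $t\le\tau$. So Theorem~\ref{thm:clt} still applies.

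\paragraph{Step 1: submodels.} Let $q(v,t,c)$ be bounded, symmetric in $(v,t)$ and centered under $p$. Let $h$ be continuously differentiable with compact support in $(0,\tau')$. Let $\phi_\eta$ be its flow, that is, $\partial_\eta\phi_\eta=h\circ\phi_\eta$ and $\phi_0=\id$. For small $|\eta|$, give $(V,T_2,C_2)$ the density $(1+\eta q)p$ and set $T_1=\phi_\eta(V)$. This distribution belongs to Model E with time change $\phi_\eta$.

The root density of $(T_1,T_2,C_2)$ is $\mathcal U_\eta\sqrt{(1+\eta q)p}$, where
\[
 (\mathcal U_\eta u)(v,t,c):=u(\phi_{-\eta}(v),t,c)\,\phi_{-\eta}'(v)^{1/2}
\]
defines a strongly continuous unitary group on $L^2((0,\infty)^3)$. Put $s_h:=-h'-h\,\partial_vp/p$. Pointwise differentiation gives $\partial_\eta\,\mathcal U_\eta\sqrt p=\mathcal U_\eta(s_h\sqrt p/2)$, and $s_h\sqrt p\in L^2$ by Assumption~\ref{ass:eff}. Integrating in $\eta$ and using strong continuity shows that the derivative also exists in $L^2$. So the submodel is differentiable in quadratic mean with score $q+s_h$.

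Differentiability in quadratic mean passes to the distribution of $O$, with score $\E[q+s_h\mid O]$ (van der Vaart, 1998, Lemma 25.34). These scores form a linear space $\mathcal T$. Write $\ell_h:=\E[s_h\mid O]$.

\paragraph{Step 2: a covariance formula.} The derivative of the mean of a bounded statistic along a submodel is its covariance with the score. Apply this with $q=0$ to $\varepsilon1\{Z\le t\}$, $t<\tau_e$, regarded as a fixed function of $O$. By \eqref{eq:xi}, its mean at parameter $\eta$ is
\[
 \E\,\xi(\phi_{-\eta},t)=\int_t^{\phi_{-\eta}(t)}f(v)\pi(v,t)\dd v+\int_0^t\int_u^{\phi_{-\eta}(u)}b(v,u)\dd v\dd u .
\]
Hence $\E[\varepsilon1\{Z\le t\}\ell_h]=-a(t)h(t)-\int_0^t\rho ah$. With $\Gamma(t):=\exp(\int_\tau^t\rho)$, the right side has derivative $-(\Gamma ah)'/\Gamma$. Therefore, whenever $\varepsilon w(Z)\in L^2(P)$,
\begin{equation}\label{eq:cov}
 \E[\varepsilon\,w(Z)\,\ell_h]=-\int_0^{\tau_e}\frac{w}{\Gamma}\,(\Gamma ah)' .
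\end{equation}

\paragraph{Step 3: $\IF_t$ is a gradient.} Along the submodel, $S_2(t)$ has derivative $\E[1\{T_2>t\}q]$. The last term of \eqref{eq:if} is $\varepsilon w(Z)$ with $w=1_{(0,t]}\Gamma/(\Gamma(t)\pi(t))$. It changes sign when $V$ and $T_2$ are swapped, so it is orthogonal to $q$. Thus
\[
 \E[\IF_t\,q]=\E[1\{V>t\}q]=\E[1\{T_2>t\}q].
\]
By \eqref{eq:cov}, the covariance of the last term with $\ell_h$ is $-a(t)h(t)/\pi(t)=-f(t)h(t)$. The covariance of $1\{V>t\}$ with $\ell_h$ is $\partial_\eta S_2(\phi_{-\eta}(t))|_{\eta=0}=f(t)h(t)$. So $\E[\IF_t\,\ell_h]=0$, and $\IF_t$ is a gradient of $S_2(t)$ relative to $\mathcal T$.

Since $S_2(t)$ is linear in $\eta$ along the submodel, integration over $t$ shows that $J_2$ is a gradient of $\mu_2$. As $\mu_1$ is the mean of a bounded statistic, $J_1$ is a gradient of $\mu_1$. By the chain rule, the influence function of $\widehat\kappa$ is a gradient of $\kappa$.

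\paragraph{Step 4: $\mathcal T$ is dense.} Let $u\in L^2_0(P)$ be orthogonal to $\mathcal T$. Write $u=u_1(V,Y_2)$ if $\Delta_2=1$ and $u=u_0(V,Y_2)$ otherwise. Orthogonality to all $q$ means that $u$ changes sign, almost surely, when $V$ and $T_2$ are swapped. The distribution of $(V,T_2,\min\{C_2,\tau_e\})$ is equivalent to the product of Lebesgue measure on $(0,\infty)^2$ and $\nu$, where $\nu$ is Lebesgue measure on $(0,\tau_e)$ plus a point mass at $\tau_e$. For almost all $(v,t,c)$ with $v<t$, we therefore have
\begin{align}
 u_0(v,c)+u_0(t,c)&=0&&\text{if }c<v,\label{eq:c1}\\
 u_0(v,c)+u_1(t,v)&=0&&\text{if }v<c<t,\label{eq:c2}\\
 u_1(v,t)+u_1(t,v)&=0&&\text{if }t<c.\label{eq:c3}
\end{align}
By \eqref{eq:c1} and Fubini's theorem, $u_0(\cdot,c)$ is almost everywhere constant on $(c,\infty)$, and the constant is zero.

Next fix $v<\tau_e$ outside a null set. For each $s\in(v,\tau_e]$, equation \eqref{eq:c2} holds for almost all $(c,t)\in(v,s]\times(s,\infty)$. So $u_0(v,\cdot)$ on $(v,s]$ and $-u_1(\cdot,v)$ on $(s,\infty)$ almost everywhere equal one constant. These rectangles overlap, so the constant does not depend on $s$; it is $w(v):=u_0(v,\tau_e)$. Thus $u_0(v,c)=w(v)$ for $c>v$, and $u_1(t,v)=-w(v)$ for $t>v$. By \eqref{eq:c3}, $u_1(v,t)=w(v)$ for $v<t<\tau_e$. Altogether, $u=\varepsilon w(Z)$ almost surely.

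Since $u$ is orthogonal to $\ell_h$, the integral in \eqref{eq:cov} vanishes for every $h$. The function $\Gamma a$ is positive and continuously differentiable. So $\Gamma ah$ ranges over all continuously differentiable functions with compact support in $(0,\tau')$. Because $\tau_e<\tau'$, the restriction of $(\Gamma ah)'$ to $(0,\tau_e)$ can be any continuous function with compact support there. The function $w/\Gamma$ is locally integrable, since $\int_0^{\tau_e}w^2a<\infty$. Hence $w=0$ almost everywhere, and $\mathcal T$ is dense in $L^2_0(P)$.

\paragraph{Step 5: conclusion.} By Step 4, the gradient in Step 3 lies in the closure of $\mathcal T$, so it is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). By the convolution theorem (ibid., Theorem 25.20), the limit distribution of any regular estimator is the convolution of $\mathcal N(0,\sigma_\kappa^2)$ with another distribution. \hfill\qed

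\end{document}
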